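# A short convergence proof for the inexact parallel splitting augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract** Tao and Yuan (Comput. Optim. Appl. 52:439–461, 2012) proved the convergence of an inexact parallel splitting augmented Lagrangian method for monotone variational inequalities with two separable blocks. We give a short, self-contained proof of their theorem, covering both correction forms and the full range of parameters. As in the original analysis, the mappings are continuous and monotone, a primal-dual solution exists, and the proximal parameters are bounded above and away from zero. The proof rests on shifting the multiplier of the predictor, which absorbs the cross terms in the search direction and the step size. One computation then handles both correction forms, and neither a lower bound on the step size nor a residual estimate is needed.

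**Keywords** Variational inequalities · Parallel splitting · Augmented Lagrangian method · Projection and contraction method · Fejér monotonicity

## 1 Introduction

Let $\mathcal X\subset\mathcal R^{n_1}$ and $\mathcal Y\subset\mathcal R^{n_2}$ be nonempty closed convex sets, and let $A\in\mathcal R^{m\times n_1}$, $B\in\mathcal R^{m\times n_2}$ and $b\in\mathcal R^m$. Given mappings $f$ and $g$, the separable variational inequality (VI) asks for $(x,y)\in\Omega$ with

$$(x'-x)^Tf(x)+(y'-y)^Tg(y)\ge0,\quad\forall\,(x',y')\in\Omega,\tag{1.1}$$

where

$$\Omega:=\{(x,y)\in\mathcal X\times\mathcal Y\mid Ax+By=b\}.\tag{1.2}$$

Splitting methods for (1.1)–(1.2) work with $f$ and $g$ one at a time. The alternating direction method [4] does so sequentially, and He's parallel splitting augmented Lagrangian method (PSALM) [7] does so simultaneously. Tao and Yuan [16] replaced each subproblem of PSALM by an explicit projection and offered two forms of correction step. Their main result [16, Theorem 4.2] is that this *inexact PSALM* converges with either form.

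The proof in [16] has four parts: a coercivity estimate, a contraction inequality proved separately for each form, a uniform lower bound on the step size, and a bound on the projection residual. In this paper, the first part is reduced to completing two squares, the second is proved once for both forms, and the last two are dropped. The only outside tools are the basic properties of projections and the Bolzano–Weierstrass theorem.

Section 2 fixes the notation. Section 3 explains the idea, states the algorithm and discusses earlier work. Section 4 contains the whole proof, and Sect. 5 concludes with the case of more blocks.

We work under the following assumptions.

**A.1** The mappings $f$ and $g$ are monotone on $\mathcal X$ and $\mathcal Y$. They are defined and continuous on closed sets $\mathcal D_f\supset\mathcal X$ and $\mathcal D_g\supset\mathcal Y$ that contain the respective iterates (for example, the whole spaces).

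**A.2** The primal-dual solution set $\mathcal W^*$, defined in Sect. 2, is nonempty.

**A.3** The proximal parameters $r_k$ and $s_k$ stay in a compact subinterval of $(0,\infty)$.

All three are in force in the analysis of [16]; see Remarks 3.1 and 3.2 below.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $\|a\|_H^2=a^THa$ for a symmetric positive definite matrix $H$. The Euclidean projection $P_K$ onto a nonempty closed convex set $K$ is continuous, and for every $a$ it satisfies (see [1])

$$(c-P_K(a))^T(P_K(a)-a)\ge0,\quad\forall\,c\in K.\tag{2.1}$$

For $w=(x,y,\lambda)$, put

$$\mathcal W:=\mathcal X\times\mathcal Y\times\mathcal R^m,\qquad Q(w):=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)-B^T\lambda\\ Ax+By-b\end{pmatrix}.$$

Let $\mathcal W^*$ be the set of all $w^*\in\mathcal W$ such that

$$(w'-w^*)^TQ(w^*)\ge0,\quad\forall\,w'\in\mathcal W.\tag{2.2}$$

Its elements are the solutions of (1.1)–(1.2) paired with Lagrange multipliers. The terms of $Q$ that involve $A$ and $B$ form a skew-symmetric linear map, so $Q$ is monotone on $\mathcal W$. Hence

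$$(z-w^*)^TQ(z)\ge(z-w^*)^TQ(w^*)\ge0,\quad\forall\,z\in\mathcal W,\ w^*\in\mathcal W^*.\tag{2.3}$$

## 3 The inexact PSALM

### 3.1 Motivation

The prediction step computes $\tilde x$ and $\tilde y$ using the multiplier $\lambda-H(Ax+By-b)$. The predictor $\tilde w$ of [16], however, records a different multiplier, $\tilde\lambda=\lambda-H(A\tilde x+B\tilde y-b)$. This mismatch produces cross terms in the second search direction and in the step size, and they have to be carried through the analysis.

We leave the algorithm unchanged and analyze it at the point

$$z:=\big(\tilde x,\ \tilde y,\ \lambda-H(Ax+By-b)\big)\in\mathcal W,\tag{3.1}$$

which records the multiplier actually used. At this point the cross terms disappear.

### 3.2 Algorithm

We describe one iteration of the method of [16], from $w=w^k$ to $w^+=w^{k+1}$, and omit the index $k$.

**Step 0.** Fix $\nu\in(0,1)$, $\gamma\in(0,2)$, a symmetric positive definite $H\in\mathcal R^{m\times m}$, and a starting point $w^0$.

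**Step 1. Prediction.** With $\rho:=Ax+By-b$ and parameters $r,s>0$, compute $\tilde w=(\tilde x,\tilde y,\tilde\lambda)$ by

$$\begin{aligned}\tilde x&=P_{\mathcal X}\big[x-\tfrac1r\big(f(x)-A^T(\lambda-H\rho)\big)\big],\\ \tilde y&=P_{\mathcal Y}\big[y-\tfrac1s\big(g(y)-B^T(\lambda-H\rho)\big)\big],\\ \tilde\lambda&=\lambda-H(A\tilde x+B\tilde y-b).\end{aligned}\tag{3.2}$$

Write $u:=x-\tilde x$, $v:=y-\tilde y$ and

$$\xi_x:=f(x)-f(\tilde x)+A^THAu,\qquad \xi_y:=g(y)-g(\tilde y)+B^THBv.$$

The parameters $r$ and $s$ are chosen so that

$$\|\xi_x\|\le\nu r\|u\|,\qquad\|\xi_y\|\le\nu s\|v\|.\tag{3.3}$$

**Step 2. Correction.** Compute

$$d_1:=\begin{pmatrix}ru+A^THAu-\xi_x\\ sv+B^THBv-\xi_y\\ H^{-1}(\lambda-\tilde\lambda)\end{pmatrix},\qquad d_2:=Q(\tilde w)+\begin{pmatrix}A^TH(Au+Bv)\\ B^TH(Au+Bv)\\0\end{pmatrix},\tag{3.4}$$

$$\varphi:=(w-\tilde w)^Td_1+(\lambda-\tilde\lambda)^T(Au+Bv).\tag{3.5}$$

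If $d_1=0$, stop, since the step size is then undefined. Otherwise, set $\alpha:=\gamma\varphi/\|d_1\|^2$ and take

$$\text{Form I: }\ w^+=w-\alpha d_1,\qquad\text{or}\qquad\text{Form II: }\ w^+=P_{\mathcal W}[w-\alpha d_2].$$

Our proof uses (3.3) only through its consequence

$$u^T\xi_x\le\nu r\|u\|^2,\qquad v^T\xi_y\le\nu s\|v\|^2.\tag{3.6}$$

*Remark 3.1* The bounds in **A.3** are those of [16, Remarks 3.1 and 3.2], where Lipschitz continuity serves to secure them. If $f$ is $L$-Lipschitz on $\mathcal D_f$, then $\|\xi_x\|\le(L+\|A^THA\|)\|u\|$. So the first test in (3.3) holds for all $r\ge(L+\|A^THA\|)/\nu$. Start the search for $r_k$ from $r_{k-1}$, or from any value in a fixed compact subinterval of $(0,\infty)$, and multiply by a fixed factor greater than one after each failure. This search terminates and satisfies **A.3**. The same applies to $s_k$.

*Remark 3.2* In [16], **A.2** is inferred from the solvability of (1.1). In general, that inference needs a constraint qualification. For example, let $\mathcal X$ be the unit disc, $\mathcal Y=\{0\}$, $A=(1,0)$, $B=0$, $b=1$, $f\equiv(0,1)^T$ and $g\equiv0$. The only feasible point solves (1.1) but has no multiplier. Since the theorem asserts convergence to a point of $\mathcal W^*$, it cannot hold without **A.2**.

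### 3.3 Relationship to some existing analyses

The multiplier in (3.1) is the predictor multiplier of Chen and Teboulle [3]. He and Yuan [10] used an auxiliary multiplier in a similar way to analyze the alternating direction method. At the point $z$, the inexact PSALM takes the shape of a projection and contraction method [6, 14, 15].

The principle that two such directions admit the same step size is due to He and his coauthors [8, 9]; see [11] for a related framework for separable VIs. Lemma 4.2 below is their contraction inequality, arranged so that one computation covers both forms. Inner-product tests such as (3.6), and compactness arguments for merely continuous mappings, are familiar from [13–15].

Form I also fits the warped resolvent schemes of Giselsson [5] and Bùi and Combettes [2], whose inexact versions are studied in [12]. Indeed, $d_1=M(w)-M(z)$ for the kernel

$$M(w)=\big(rx-f(x),\ sy-g(y),\ H^{-1}\lambda-Ax-By\big).$$

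Those schemes correct by projecting onto half-spaces, which is not what Form II does. Their convergence theorems also either require a strongly monotone Lipschitz kernel or leave a limiting condition to be verified. The test (3.3), by contrast, concerns only one pair of points.

Our contribution is the reduction in Lemma 4.1, which we have not found in the literature for this method, and the short proof it allows. No result of the works just cited is used below.

## 4 Convergence

The first lemma rewrites an iteration in terms of $z$.

**Lemma 4.1** *Let $(w,r,s)$ satisfy (3.6), and let $z$ be given by (3.1). Then:*

(a) *$d_2=Q(z)$ and $\varphi=(w-z)^Td_1$;*

(b) *$(w'-z)^T(d_2-d_1)\ge0$ for all $w'\in\mathcal W$;*

(c) *$\varphi\ge0$, and $\varphi=0$ implies $w\in\mathcal W^*$.*

*Proof* The last block of both $d_1$ and $d_2$ is $A\tilde x+B\tilde y-b=\rho-Au-Bv$. Moreover,

$$\tilde w-z=\big(0,\,0,\,H(Au+Bv)\big),\qquad w-z=(u,\,v,\,H\rho).$$

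(a) By the first of these identities, the last term of $d_2$ in (3.4) equals $Q(z)-Q(\tilde w)$, and the last term of (3.5) equals $(\tilde w-z)^Td_1$.

(b) By (a) and the definition of $\xi_x$, the first block of $d_2-d_1$ is

$$f(x)-A^T(\lambda-H\rho)-ru=r\big(P_{\mathcal X}(a)-a\big),$$

where $a$ is the point projected in (3.2) to obtain $\tilde x$. The second block is analogous and the third is zero. Now apply (2.1).

(c) Using (a) and (3.6), and then completing two squares, we get

$$\begin{aligned}\varphi&\ge(1-\nu)\big(r\|u\|^2+s\|v\|^2\big)+\|Au\|_H^2+\|Bv\|_H^2+\rho^TH(\rho-Au-Bv)\\&=(1-\nu)\big(r\|u\|^2+s\|v\|^2\big)+\|Au-\tfrac12\rho\|_H^2+\|Bv-\tfrac12\rho\|_H^2+\tfrac12\|\rho\|_H^2.\end{aligned}\tag{4.1}$$

Thus $\varphi\ge0$. If $\varphi=0$, then $u$, $v$ and $\rho$ vanish, so $w=z$ and $d_1=0$. In that case (b) is exactly (2.2) for $w$. □

The next lemma shows that neither correction moves away from any solution.

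**Lemma 4.2** *Let (3.6) hold and $d_1\ne0$. For either correction form and every $w^*\in\mathcal W^*$,*

$$\|w^+-w^*\|^2\le\|w-w^*\|^2-\gamma(2-\gamma)\frac{\varphi^2}{\|d_1\|^2}.\tag{4.2}$$

*Proof* Write $w^+=P_K[w-\alpha d]$, where $K$ is the whole space and $d=d_1$ in Form I, while $K=\mathcal W$ and $d=d_2$ in Form II. Lemma 4.1(b) with $w'=w^*$, together with $d_2=Q(z)$ and (2.3), gives

$$(z-w^*)^Td_1\ge(z-w^*)^Td_2\ge0.\tag{4.3}$$

Put $t:=w-w^+$. Since $\alpha\ge0$, we have

$$(w^+-w^*)^Tt\ \ge\ \alpha(w^+-w^*)^Td\ \ge\ \alpha(w^+-z)^Td\ \ge\ \alpha(w^+-z)^Td_1\ =\ \alpha\varphi-\alpha t^Td_1.$$

The first inequality is (2.1) and the second is (4.3). The third is an equality in Form I, and is Lemma 4.1(b) with $w'=w^+$ in Form II. The final equality is Lemma 4.1(a). Therefore

$$\|w-w^*\|^2-\|w^+-w^*\|^2=\|t\|^2+2(w^+-w^*)^Tt\ge\|t-\alpha d_1\|^2+2\alpha\varphi-\alpha^2\|d_1\|^2.$$

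Dropping the first term on the right and substituting $\alpha=\gamma\varphi/\|d_1\|^2$ gives (4.2). □

We can now prove [16, Theorem 4.2].

**Theorem 4.1** *Assume **A.1**–**A.3**. Let $\{w^k\}$ be generated by the inexact PSALM, with either correction form at each iteration. Then the method stops at a point of $\mathcal W^*$, or $\{w^k\}$ converges to a point of $\mathcal W^*$. This remains true if the test (3.3) is weakened to (3.6).*

*Proof* If the method stops, then $d_1=0$, so $\varphi=0$ and $w^k\in\mathcal W^*$ by Lemma 4.1.

Otherwise, (4.2) and **A.2** show that $\{w^k\}$ is bounded and that $\varphi_k/\|d_1^k\|\to0$. By **A.3**, some subsequence of $(w^k,r_k,s_k)$ converges to a triple $(w^\infty,r,s)$ with $r,s>0$. By **A.1**, the quantities $u,v,\xi_x,\xi_y,d_1,\varphi$ are defined at this triple and are continuous functions of $(w,r,s)$. Hence the limit triple satisfies (3.6), and $d_1^k$ is bounded along the subsequence. It follows that $\varphi=0$ at the limit triple, and Lemma 4.1(c) gives $w^\infty\in\mathcal W^*$.

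By (4.2) with $w^*=w^\infty$, the sequence $\|w^k-w^\infty\|$ is nonincreasing. It tends to zero along a subsequence, so $w^k\to w^\infty$. □

*Remark 4.1* Under the original test (3.3), continuity outside $\mathcal X$ and $\mathcal Y$ can also be dispensed with. By (3.3), (3.4), (4.1) and **A.3**, there are constants $c,C>0$, independent of $k$, such that $\|d_1\|\le C\|w-z\|$ and $\varphi\ge c\|w-z\|^2$. Then (4.2) gives $w^k-z^k\to0$ and $d_1^k\to0$. Passing to the limit in Lemma 4.1(b), which uses the continuity of $Q$ only on $\mathcal W$, shows that every cluster point lies in $\mathcal W^*$. The proof then ends as before.

## 5 Conclusions

Under **A.1**–**A.3**, the convergence of the inexact PSALM follows from a shift of the multiplier, a sum of squares and one contraction inequality.

The proof also shows how many blocks the method can handle. An extension to three blocks is asserted in [16] with the details omitted. Consider $p$ blocks with the constraint $\sum_{i=1}^pA_ix_i=b$, under the corresponding assumptions. Use the same formulas, with $\rho=\sum_iA_ix_i-b$ and with $\sum_iA_iu_i$ in place of $Au+Bv$. The only step that depends on $p$ is (4.1), which becomes

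$$\varphi\ge(1-\nu)\sum_{i=1}^pr_i\|u_i\|^2+\sum_{i=1}^p\|A_iu_i-\tfrac12\rho\|_H^2+\Big(1-\frac p4\Big)\|\rho\|_H^2.$$

For $p\le4$, this gives $\varphi\ge0$. Moreover, $\varphi=0$ forces every $u_i=0$, and then $\rho=0$ by the middle sum. So Theorem 4.1 holds for up to four blocks.

For five blocks it can fail. Take $\mathcal X_i=\mathcal R$, $f_i\equiv0$, $A_i=H=1$, $b=0$, $\nu=4/5$ and $r_i=5/4$, so that the tests (3.3) hold. At the infeasible point with all $x_i=1$ and $\lambda=5/2$, we have

$$w-z=(2,\dots,2,5),\qquad d_1=(\tfrac52,\dots,\tfrac52,-5).$$

Thus $\varphi=0$ while $d_1\neq0$, and both correction forms stay at this point forever.
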